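# The Error Floor of Convex Relaxations for Specific-Shape Graph Anomalies

Claude

*Autonomous unpublished manuscript*

## Abstract

A specific-shape graph anomaly is a signal supported on a copy of an $s$-vertex query graph. This constraint is not convex. We ask how much accuracy is lost when it is replaced by the best possible convex regularizer.

We study the noiseless case. The cost is convex and twice continuously differentiable, and it satisfies weak restricted strong convexity with constant $\delta\le 1/2$ on unions of $t\ge3$ copies. The regularizer may depend on the host graph and the shape, but not on the cost.

For every host and shape, the $\ell_1$ norm is exact when $\delta\le\frac13\sqrt{t/s}$, and the convex hull of the shape model has relative error at most $8\delta^{3/2}/(t-1)$. For stars, connected shapes of bounded degree, and cores (which include cliques and almost all graphs), we construct hosts on which both bounds have the optimal order. Once $\delta$ exceeds a constant multiple of $\sqrt{t/s}$, every convex regularizer has worst-case error $\Omega(\delta^{3/2}/t)$. For cores, the optimal error on these hosts is $(\sqrt{32/27}+o(1))\,\delta^{3/2}/t$ as $\delta\to0$, $t\to\infty$ and $\delta^2s/t\to\infty$. Nonconvex projection is exact for every $\delta<1/2$.

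## Introduction

Network anomalies often have a recognizable form, such as a star of attacked servers or a strip of polluted sensors. Wu et al. (2019) model this knowledge by a query graph $\mathbb Q$. They let $\mathcal M(\mathbb Q)$ be the family of vertex sets of subgraphs of a host $\mathbb G$ that are isomorphic to $\mathbb Q$, and study

$$\min_{x\in\mathbb R^n}\varphi(x)\quad\text{s.t.}\quad \operatorname{supp}(x)\in\mathcal M(\mathbb Q).\tag{1}$$

Their analysis assumes that $\varphi$ satisfies *weak restricted strong convexity* (WRSC). They remark that the constraint is nonconvex, so that methods such as Frank–Wolfe do not apply directly, and they use a projection algorithm instead.

One could also relax the constraint. This raises a question: **under the same WRSC condition, how accurate can a convex relaxation of a specific shape be?**

For ordinary sparsity, the $\ell_1$ norm recovers the signal exactly under a condition with a constant that does not depend on $s$ (Cai and Zhang 2014). We show that many shapes behave differently. Their exact-recovery threshold tends to zero with $s$. Above the threshold, every convex regularizer has an error floor, which grows as the $3/2$ power of the WRSC constant.

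**Related work.** Projection methods for structured supports go back to Baraniuk et al. (2010) and Blumensath (2011). The convex hull of such a model defines an atomic norm (Chandrasekaran et al. 2012), here the latent group lasso (Jacob, Obozinski, and Vert 2009). Zhou and Sun (2022) study Frank–Wolfe over these hulls.

The closest work is the theory of optimal regularizers of Traonmilin, Gribonval, and Vaiter (2021). They prove that the $\ell_1$ and nuclear norms are optimal for sparse and low-rank recovery under criteria based on restricted isometry. For sparsity in levels, they optimize among weighted $\ell_1$ norms.

With $L$ levels, thresholds of order $L^{-1/2}$ are known for weighted $\ell_1$ norms (Traonmilin and Gribonval 2018), and dependence on $L$ is unavoidable for the $\ell_1$ norm (Bastounis and Hansen 2017). Our hosts for cores realize the model with one nonzero entry per level. Celentano and Montanari (2022) prove barriers for convex penalties in a different setting, with Gaussian designs and product priors. We know of no earlier determination of the optimal error beyond the exact-recovery threshold.

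*Table 1: Results under restricted isometry or WRSC.*

| Work | Model | Regularizers | Quantity |
|---|---|---|---|
| Cai and Zhang 2014 | Sparse vectors | $\ell_1$ | Threshold |
| Bastounis and Hansen 2017 | Levels | $\ell_1$ | Threshold |
| Traonmilin et al. 2021 | Sparse, low rank | Coercive convex | Threshold |
| Traonmilin et al. 2021 | Levels | Weighted $\ell_1$ | Threshold |
| This paper | Shapes | All convex | Threshold and error above it |

The contributions are as follows.

- **An upper bound for every shape.** The convex hull has error $O(\delta^{3/2}/t)$ on every host.
- **A lower bound for every convex regularizer.** For stars, cores and connected bounded-degree shapes, this order is optimal on suitable hosts once $\delta$ exceeds a constant multiple of $\sqrt{t/s}$.
- **The leading constant.** For cores, we determine the asymptotic constant on these hosts up to a factor $t/(t-1)$.

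The upper bound combines Maurey's sampling argument (Pisier 1981) with an averaging comparison in the style of Cai and Zhang (2014). Hard costs with a one-dimensional kernel appear in Davies and Gribonval (2009). The new step in the lower bound is to choose that kernel from the resolvent of a Markov chain on shaped signals.

## Convex Relaxations of the Shape Constraint

A *copy* is a member of $\mathcal M(\mathbb Q)$. We assume that every host vertex lies in a copy, since other vertices can be discarded. Let $\Sigma$ be the set of vectors whose support is contained in a copy. Unmarked norms are Euclidean, and $x_U$ denotes $x$ with its entries outside $U$ set to zero.

A *regularizer* is any convex function $f:\mathbb R^n\to\mathbb R$. It need not be symmetric, homogeneous or efficiently computable. It defines the program

$$\min_z f(z)\quad\text{s.t.}\quad z\in\arg\min\varphi.\tag{2}$$

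For $\varphi(z)=\frac12\|A(z-x^*)\|^2$, this is the usual program $\min\{f(z):Az=Ax^*\}$.

Two regularizers will be enough. One is the $\ell_1$ norm, which ignores the shape. The other is the *hull norm* $\|\cdot\|_{\mathbb Q}$, whose unit ball is the convex hull of the unit vectors in $\Sigma$. Its dual norm is

$$g\mapsto\max_{S\in\mathcal M(\mathbb Q)}\|g_S\|.$$

A Frank–Wolfe step over this ball therefore takes one call to the maximum-weight-copy oracle of Wu et al., with vertex weights $g_v^2$.

## Theoretical Analysis

Fix an integer $t\ge3$ and a number $0<\delta\le1/2$.

**Definition 1 (WRSC).** A cost $\varphi$ is *$(t,\delta)$-WRSC* if there is $\xi>0$ such that

$$\|y-z-\xi(\nabla\varphi(y)-\nabla\varphi(z))_U\|\le\delta\|y-z\|$$

whenever $U$ is a union of at most $t$ copies and $y,z$ are supported in $U$.

The constant $\delta_{4s}$ of Wu et al. corresponds to $t=4$.

An *instance* is a pair $(\varphi,x^*)$ in which $\varphi$ is convex, twice continuously differentiable and $(t,\delta)$-WRSC, and $x^*\in\Sigma\setminus\{0\}$ satisfies $\nabla\varphi(x^*)=0$.

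**Definition 2 (Error floor).** Let $\mathcal E(f)$ be the supremum of $\|\hat x-x^*\|/\|x^*\|$ over all instances and all solutions $\hat x$ of (2). Set $\mathcal E(f)=\infty$ if some instance has no solution. The *error floor* is

$$\mathcal E^*=\inf_f\mathcal E(f).$$

Thus $f$ may depend on $\mathbb G,\mathbb Q,t,\delta$, but is fixed before the cost. This order matters: a regularizer built from $A$, namely the gauge of $\operatorname{conv}\{x\in\Sigma:\|Ax\|=1\}$, is trivially exact.

**Theorem 1 (Upper bounds).** *For every host and every shape with $s$ vertices:*

*(a) If $\dfrac{\delta}{1-\delta}<\sqrt{\dfrac{t-1}{s}}$, then $\mathcal E(\|\cdot\|_1)=0$.*

*(b) $\mathcal E(\|\cdot\|_{\mathbb Q})\le\dfrac{8\delta^{3/2}}{t-1}$.*

The proof of (b) also covers every minimizer of $\varphi$ over the Frank–Wolfe domain $\{\|z\|_{\mathbb Q}\le\|x^*\|\}$.

The lower bound requires a host with many interchangeable vertices, few of which can occur together.

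**Definition 3 (Frame).** A *$(k,c)$-frame* consists of disjoint vertex classes $V_1,\dots,V_k$, each of size $s$, such that:

- every transversal, meaning a set with one vertex from each class, is contained in a copy;
- every copy contains at most $c$ vertices of each class.

**Theorem 2 (Lower bounds).** *Suppose the host has a $(k,c)$-frame.*

*(a) If $\delta\ge7\sqrt{tc/k}$, then $\mathcal E^*\ge\dfrac{\delta^{3/2}}{60\,tc}$.*

*(b) For every $\varepsilon>0$ there is $K$ such that $\mathcal E^*>0$ whenever $k\ge Ktc$ and $\delta\ge(1+\varepsilon)\sqrt{tc/k}$.*

The hard costs are least-squares costs whose minimizers form a line. Both bounds persist if ties in (2) are broken by a fixed strictly convex function.

Call a host a *product host* if its vertices are partitioned into $s$ classes of size $s$ and its copies are exactly the transversals.

**Theorem 3 (Leading constant).** *On product hosts, as $\delta\to0$ and $\delta^2s/t\to\infty$,*

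$$(1-o(1))\sqrt{\frac{32}{27}}\,\frac{\delta^{3/2}}{t}\ \le\ \mathcal E^*\ \le\ \mathcal E(\|\cdot\|_{\mathbb Q})\ \le\ (1+o(1))\sqrt{\frac{32}{27}}\,\frac{\delta^{3/2}}{t-1}.$$

If also $t\to\infty$, the hull norm is therefore asymptotically optimal on these hosts among all convex regularizers.

## Application to Well-known Shapes

A graph is a *core* if every homomorphism from it to itself is an automorphism. Cliques are cores, and so are almost all graphs (Hell and Nešetřil 2004).

**Proposition 4.**

*(i) Every core has a product host, and hence a host with an $(s,1)$-frame.*

*(ii) Every shape of diameter at most two with an independent set of size $k$ has a host with a $(k,1)$-frame.*

*(iii) Every connected shape of maximum degree $\Delta\ge1$ has a host with a $(\lceil s/(\Delta+1)\rceil,\Delta^2)$-frame.*

Case (ii) includes stars, and cliques joined completely to an independent periphery. Case (iii) includes paths, cycles and grids. Theorems 1 and 2 now give the following.

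**Corollary 4.1.** *Let $\mathbb Q$ be a star, a core, or a connected graph of maximum degree at most $\Delta$. Then*

$$\sup_{\mathbb G}\mathcal E^*=\begin{cases}0,&\delta\le\frac13\sqrt{t/s},\\[2pt]\Theta(\delta^{3/2}/t),&C\sqrt{t/s}\le\delta\le\frac12.\end{cases}$$

*The constants are absolute for stars and cores, and otherwise depend only on $\Delta$. For stars and cores, as $t/s\to0$, the exact-recovery threshold over all hosts lies between $(1-o(1))\sqrt{(t-1)/s}$ and $(1+o(1))\sqrt{t/s}$.*

For these shapes, knowing the shape improves the worst-case convex threshold by at most a constant factor over the $\ell_1$ norm.

**Comparison with projection.** The standard projected gradient argument (Blumensath 2011) shows that the floor is caused by the relaxation. Given $x^i\in\Sigma$, put $y=x^i-\xi\nabla\varphi(x^i)$, and let $x^{i+1}$ be a Euclidean nearest point to $y$ in $\Sigma$. Let $U$ be a union of three copies supporting $x^i,x^{i+1},x^*$. Then

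$$\|x^{i+1}-x^*\|\le2\|y_U-x^*\|\le2\delta\|x^i-x^*\|.$$

The iterates converge to $x^*$ for every $\delta<1/2$.

**A remark on Query-map.** We use this benchmark because the algorithm of Wu et al. projects in $\ell_1$, while their proof uses Euclidean optimality. The difference matters.

Take three disjoint copies $S_1,S_2,S_3$ of a connected shape. Let $x^*=e_v$ with $v\in S_1$, and let $w$ be the positive constant unit vector on $S_2\cup S_3$. Use the quadratic cost with minimizer $x^*$ and Hessian $I+\delta(e_vw^\top+we_v^\top)$. It is $(t,\delta)$-WRSC.

At each of the points $0$, $\delta w_{S_2}$ and $\delta w_{S_3}$, the gradient has $\ell_1$ mass at most $1$ on $S_1$, and mass $\delta\sqrt{s/2}$ on an unused copy. Minimizing over $\Omega\subseteq S_2\cup S_3$ gives $\delta w_\Omega$. If $\delta>\sqrt{2/s}$, Query-map stays among these three points and never selects $S_1$. Adding tiny entries to make $\operatorname{supp}(x^*)=S_1$ does not change this. Its stated guarantee for $\delta<1/17$ therefore fails when $s>578$.

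## Conclusion

For stars, cores and connected bounded-degree shapes, optimal convex regularization has two regimes in the worst case. The $\ell_1$ norm is exact below a threshold of order $\sqrt{t/s}$. Above that scale, the hull norm attains the optimal order of error, $\delta^{3/2}/t$.

The lower bounds concern the noiseless program (2), with worst-case hosts and costs. They make no claim about random designs or adaptive sequences of convex programs. Some restriction on the shape is necessary, since an edgeless shape gives ordinary sparsity. Whether every connected shape has a threshold of order $\sqrt{t/s}$ remains open.

## Appendix

### A1. Proof of Theorem 1

Fix an instance, and let $S$ be a copy supporting $x=x^*$. Let $x+h$ be any minimizer of $\varphi$. Write

$$r=t-1,\qquad \alpha=\|h_S\|,\qquad L=\|h_{S^c}\|.$$

**Lemma 5.** *Let $Y$ be a finitely supported random vector with mean $h$. Suppose each value of $Y$ is supported on the union of $S$ and one other copy. Put $\sigma^2=\mathbb E\|Y-h\|^2$. For every $\theta\in[0,1]$,*

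$$\frac{(1-\delta^2)(1+\theta)^2}{2\delta}\,\alpha^2+\big[(1-\delta)-(1+\delta)\theta^2\big]L^2\le\frac{2\delta\sigma^2}{r}.\tag{3}$$

*In particular,*

$$\alpha\le\frac{\delta\sigma}{(1-\delta)\sqrt r},\qquad \|h\|^2\le\frac{2\delta\sigma^2}{(1-\delta)r}.\tag{4}$$

*Proof.* Let $H=\xi\nabla^2\varphi(x)$. By convexity, the gradient vanishes on the segment from $x$ to $x+h$, so $Hh=0$. Differentiating the WRSC inequality at $x$ gives

$$(1-\delta)\|z\|^2\le z^\top Hz\le(1+\delta)\|z\|^2\tag{5}$$

whenever $z$ is supported on $S$ and $r$ further copies.

Let $Y_1,\dots,Y_r$ be independent and distributed as $Y$. Since $r\ge2$, every $m\in[-\sqrt r,\sqrt r]$ is the coordinate sum of a unit vector $\beta\in\mathbb R^r$. For $\gamma\in\mathbb R$, put

$$Z=\gamma h_S+\sum_i\beta_iY_i.$$

Independence and $Hh=0$ give

$$\mathbb E\,Z^\top HZ=\gamma^2h_S^\top Hh_S+\mathbb E\,(Y-h)^\top H(Y-h),$$

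$$\mathbb E\|Z\|^2=(\gamma+m)^2\alpha^2+m^2L^2+\sigma^2.$$

The first expectation does not depend on $m$. Apply the lower bound in (5) with $m_1=\sqrt r$, and the upper bound with $m_2=-\theta\sqrt r$. This yields

$$\big[(1-\delta)(\gamma+m_1)^2-(1+\delta)(\gamma+m_2)^2\big]\alpha^2+\big[(1-\delta)m_1^2-(1+\delta)m_2^2\big]L^2\le2\delta\sigma^2.$$

The maximum of the first bracket over $\gamma$ is $(1-\delta^2)(m_1-m_2)^2/(2\delta)$. Dividing by $r$ proves (3).

For the first inequality in (4), take $\theta^2=(1-\delta)/(1+\delta)$ and use $(1+\theta)^2\ge4\theta^2$. For the second, take $\theta=0$ and use $(1+\delta)/(2\delta)\ge1$. ∎

**Part (a).** A solution of (2) satisfies $\|x+h\|_1\le\|x\|_1$. Hence

$$\|h_{S^c}\|_1\le\|h_S\|_1\le\sqrt s\,\alpha.$$

If $h_{S^c}=0$, take $Y=h$. Otherwise, choose $v\notin S$ with probability proportional to $|h_v|$, and put

$$Y=h_S+\|h_{S^c}\|_1\operatorname{sign}(h_v)e_v.$$

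Every vertex lies in a copy, so Lemma 5 applies with $\sigma\le\sqrt s\,\alpha$. By (4),

$$\alpha\le\frac{\delta}{1-\delta}\sqrt{s/r}\;\alpha.$$

The hypothesis forces $\alpha=0$, and therefore $h=0$.

**Part (b).** Put $R=\|x\|$. A solution satisfies $\|x+h\|_{\mathbb Q}\le\|x\|_{\mathbb Q}\le R$. Thus $x+h=\mathbb EX$ for a finitely supported random vector $X\in\Sigma$ with $\|X\|\le R$. Taking $Y=X-x$ gives

$$\sigma^2\le\mathbb E\|X-x\|^2\le2R^2-2\langle x+h,x\rangle=-2\langle h,x\rangle\le2R\alpha.$$

Combining this with (4), we obtain

$$\sigma\le\frac{2\delta R}{(1-\delta)\sqrt r},\qquad \alpha\le\frac{2\delta^2R}{(1-\delta)^2r},\qquad \|h\|\le\frac{2\sqrt2\,\delta^{3/2}R}{(1-\delta)^{3/2}r}.\tag{6}$$

For $\delta\le1/2$, the last bound is at most $8\delta^{3/2}R/r$. ∎

### A2. Proof of Theorem 2

**Lemma 6.** *Suppose the host has a $(k,c)$-frame. Choose integers $1\le N\le k$ and $1\le M\le s$, a number $\lambda\in(0,1)$, and a profile*

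$$1=a_0\ge a_1\ge\dots\ge a_N=0.$$

*Let $R,D>0$ satisfy $\sum_i a_i^2\le R^2$ and $\sum_{i<N}(a_i-a_{i+1})^2\le D^2$. Define*

$$\mu=\frac{\lambda}{\sqrt{1-\lambda^2}},\qquad \kappa=D\sqrt{\frac{M(1+\lambda)}{1-\lambda}},\qquad \rho=\frac{tc/M+\kappa^2}{(1-\kappa)^2}.$$

*If $\kappa<1$, $\rho<1$ and $\rho/(2-\rho)\le\delta$, then*

$$\mathcal E^*\ge\frac{(1-\kappa)\mu}{R\sqrt M}.\tag{7}$$

*Proof.* Keep $N$ classes of the frame and $M$ vertices in each. Index the reduced classes by $\mathbb Z_N$. Let $\nu_j$ be the uniform probability vector on reduced class $j$.

*The chain.* A state $T=(j,v)$ consists of a phase $j\in\mathbb Z_N$ and a transversal $v$ of the reduced classes. Its signal is

$$x_T=\sum_{i=0}^{N-1}a_i e_{v_{j-i}}\in\Sigma,\qquad 0<\|x_T\|\le R.$$

One step increases the phase to $j+1$ and resamples $v_{j+1}$ uniformly from its class. Let $P$ be the transition operator, acting on vector-valued functions of the state. Then

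$$(Px-x)_T=\nu_{j+1}-d_T,\qquad d_T=\sum_{i=0}^{N-1}(a_i-a_{i+1})e_{v_{j-i}}.$$

The vector $d_T$ is nonnegative and has norm at most $D$.

*The resolvent.* Define

$$p=(1-\lambda)\sum_{\ell\ge0}\lambda^\ell P^\ell x,\qquad h=p-x.$$

Since $p=(1-\lambda)x+\lambda Pp$, every state satisfies

$$(Pp)_T=x_T+h_T/\lambda.\tag{8}$$

Moreover, $h=\sum_{\ell\ge1}\lambda^\ell P^{\ell-1}(Px-x)$. Thus $h_T=u-g$, where

$$u=\sum_{\ell\ge1}\lambda^\ell\nu_{j+\ell},\qquad g=\sum_{\ell\ge1}\lambda^\ell(P^{\ell-1}d)_T.$$

Both vectors are nonnegative, and

$$\|u\|\ge\frac{\mu}{\sqrt M},\qquad \|g\|\le\frac{D\lambda}{1-\lambda}\le\kappa\|u\|.$$

Consequently,

$$\|h_T\|\ge(1-\kappa)\|u\|\ge(1-\kappa)\mu/\sqrt M.\tag{9}$$

*The cost.* Let $U$ be a union of at most $t$ copies. It meets each reduced class in at most $tc$ vertices. The vector $u$ is constant on each such class and vanishes elsewhere. Nonnegativity of $u$ and $g$ therefore gives

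$$\|(h_T)_U\|^2\le\|u_U\|^2+\|g\|^2\le(tc/M+\kappa^2)\|u\|^2\le\rho\|h_T\|^2.$$

Let $A_T$ be the orthogonal projection onto $h_T^\perp$, and set

$$\varphi_T(z)=\tfrac12\|A_T(z-x_T)\|^2.$$

The principal submatrix of its Hessian on $U$ has eigenvalues in $[1-\rho,1]$. With $\xi=2/(2-\rho)$, the cost is WRSC with constant $\rho/(2-\rho)\le\delta$. Hence $(\varphi_T,x_T)$ is an instance, and the minimizers of $\varphi_T$ form the line $x_T+\mathbb Rh_T$.

*The regularizer.* Given a convex $f$, choose a state $T$ maximizing $f(p_T)$. Put $\psi(\tau)=f(x_T+\tau h_T)$. By (8) and convexity,

$$\psi(1/\lambda)=f((Pp)_T)\le f(p_T)=\psi(1).$$

Since $1/\lambda>1$, the convex function $\psi$ is nonincreasing on $(-\infty,1]$. If it has a minimizer, it has one with $\tau\ge1$. By (9), that solution of (2) has relative error at least the right side of (7). ∎

*Tie-breaking.* Suppose ties are broken by a strictly convex $f_2$. Among the states maximizing $f(p_T)$, choose one maximizing $f_2(p_T)$. If $\psi$ is not constant on $[1,1/\lambda]$, all its minimizers exceed $1$. If it is constant there, every successor of $T$ also maximizes $f(p_T)$. Then $f_2((Pp)_T)\le f_2(p_T)$, and the tie-breaking rule again selects $\tau\ge1$.

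**Part (a).** Use the linear profile $a_i=1-i/N$, with $R^2=N$ and $D^2=1/N$. Choose

$$\lambda=\tfrac13,\qquad M=\lceil4tc/\delta\rceil,\qquad N=\lceil10M/\delta\rceil.$$

Since $t\ge3$ and $\delta\le1/2$,

$$M\le\frac{25tc}{6\delta},\qquad M\le N\le\frac{42tc}{\delta^2}\le k\le s.$$

Also $\kappa^2=2M/N\le\delta/5\le1/10$. Therefore $1-\kappa>0.68$, and

$$\rho\le\frac{\delta/4+\delta/5}{0.68^2}<\delta.$$

Lemma 6 applies with $\mu^2=1/8$ and gives

$$\mathcal E^*\ge\frac{0.68}{\sqrt{8NM}}\ge\frac{0.68}{\sqrt{1400}}\,\frac{\delta^{3/2}}{tc}>\frac{\delta^{3/2}}{60tc}.$$

**Part (b).** Use the linear profile with $N=k$ and $M=\lceil\sqrt{tck}\rceil$. For fixed $\lambda$, as $tc/k\to0$,

$$\frac{\rho}{2-\rho}=\Big(\frac1{1-\lambda}+o(1)\Big)\sqrt{tc/k}.$$

Choose $\lambda>0$ with $1/(1-\lambda)<1+\varepsilon$. For sufficiently large $k/(tc)$, Lemma 6 applies, and its bound is positive. ∎

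### A3. Proof of Theorem 3

**Upper bound.** Use the notation of A1, with $R=\|x\|$. For $z\in\mathbb R^n$, put $y(z)=(\|z_{V_j}\|_1)_{j\le s}$. On a product host, the dual of the hull norm is $(\sum_j\|g_{V_j}\|_\infty^2)^{1/2}$. Hence $\|z\|_{\mathbb Q}=\|y(z)\|$.

Let $x+h$ solve (2), and write $y=y(x)$ and $\hat y=y(x+h)$. The segment from $x+h$ to $x$ is feasible, and each coordinate of $y(\cdot)$ is convex and nonnegative. Optimality thus gives

$$\|\hat y\|\le\|(1-\tau)\hat y+\tau y\|\qquad(0\le\tau\le1).$$

Letting $\tau\downarrow0$, we obtain $\langle\hat y,y-\hat y\rangle\ge0$. Equivalently,

$$\|\hat y-y\|^2\le-\langle y,\hat y-y\rangle.$$

Write $\hat y-y=b+m$, where $m_j=\|h_{V_j\setminus S}\|_1$. Then $\|b\|\le\alpha$, $\|y\|=R$, and $\langle y,m\rangle\ge0$. It follows that $\|b+m\|^2\le R\alpha$. By (6), $\sqrt{\alpha/R}\le2\delta$, so

$$\|m\|\le\sqrt{R\alpha}+\alpha\le(1+2\delta)\sqrt{R\alpha}.$$

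In each class with $m_j>0$, choose $v\notin S$ with probability $|h_v|/m_j$. Let $Y$ be $h_S$ plus the resulting vectors $m_j\operatorname{sign}(h_v)e_v$. This satisfies the hypotheses of Lemma 5, with

$$\sigma^2\le\|m\|^2\le(1+2\delta)^2R\alpha.$$

Take $\theta=1/2$ in (3), and maximize the resulting quadratic in $\alpha$:

$$\frac{3-5\delta}{4}L^2\le\frac{2\delta(1+2\delta)^2R}{r}\,\alpha-\frac{9(1-\delta^2)}{8\delta}\,\alpha^2\le\frac{8\delta^3(1+2\delta)^4R^2}{9(1-\delta^2)r^2}.$$

By (6), $\alpha^2=O(\delta^4R^2/r^2)$. Therefore

$$\|h\|^2\le(1+O(\delta))\,\frac{32}{27}\,\frac{\delta^3R^2}{r^2}.$$

**Lower bound.** Fix $\varepsilon\in(0,1)$. We apply Lemma 6 with $c=1$ and

$$\lambda=1-\varepsilon,\qquad M=\Big\lceil\frac{3t}{4(1-\varepsilon)\delta}\Big\rceil,\qquad \kappa^2=\tfrac23(1-\varepsilon)\delta,\qquad D^2=\frac{\kappa^2(1-\lambda)}{M(1+\lambda)}.$$

Then $\rho\le2(1-\varepsilon)\delta/(1-\kappa)^2$, so $\rho/(2-\rho)\le\delta$ for small $\delta$.

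Define $q\in(0,1)$ by $(1-q)/(1+q)=(1-\varepsilon)^2D^2$, and use the profile

$$a_i=\frac{\max(q^i-\varepsilon,0)}{1-\varepsilon},\qquad N=\Big\lceil\frac{\log(1/\varepsilon)}{1-q}\Big\rceil.$$

It has $a_0=1$ and $a_N=0$. Both $N$ and $M$ are $O_\varepsilon(t/\delta^2)$, so they are eventually at most $s$. Summing geometric series gives

$$\sum_{i<N}(a_i-a_{i+1})^2\le D^2,\qquad \sum_i a_i^2\le R^2:=\frac1{(1-\varepsilon)^2(1-q^2)}.$$

We have $RD=1/((1-\varepsilon)^2(1+q))$ and $\mu D=\lambda\kappa/((1+\lambda)\sqrt M)$. Thus (7) becomes

$$\mathcal E^*\ge(1-\kappa)(1-\varepsilon)^2\,\frac{(1+q)\lambda}{1+\lambda}\,\frac{\kappa}{M}.$$

As $\delta\to0$, we have $\kappa\to0$, $q\to1$, and

$$\frac\kappa M=(1+o(1))(1-\varepsilon)^{3/2}\sqrt{\frac{32}{27}}\,\frac{\delta^{3/2}}t.$$

Letting $\varepsilon\to0$ completes the proof. ∎

### A4. Proof of Proposition 4

**(i)** Replace each vertex of $\mathbb Q$ by an independent class of $s$ vertices. Join two classes completely when the original vertices are adjacent. Every transversal is a copy. Conversely, an embedding of $\mathbb Q$, followed by projection onto the classes, is a homomorphism from $\mathbb Q$ to itself. It is bijective, so every copy is a transversal.

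**(ii)** Let $I$ be an independent set of size $k$. Create a class of $s$ vertices for each member of $I$. For each transversal, add a fresh copy of $\mathbb Q-I$ and attach it to that transversal as in $\mathbb Q$. Two vertices of the same class are nonadjacent and have no common neighbor. They cannot lie together in a subgraph of diameter at most two.

**(iii)** Choose an independent set of size $\lceil s/(\Delta+1)\rceil$. Replace each of its vertices by $s$ nonadjacent twins. Every transversal extends to a copy. The neighborhood of each class consists of at most $\Delta$ unreplicated vertices. In a subgraph isomorphic to $\mathbb Q$, every selected member of the class is adjacent to one of these vertices, and each of them has degree at most $\Delta$. The subgraph therefore contains at most $\Delta^2$ members of the class.

In all three constructions, every host vertex lies in a copy. ∎
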